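\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\Sph}{\mathbb S^{d-1}}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\cM}{\mathcal M}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Rel}{Rel}

\title{Polynomial-Time Data Reconstruction at the Threshold $p=dn$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A model with $p$ trained parameters is expected to reveal its $n$ training samples of dimension $d$ once $p$ exceeds $dn$. Near this threshold, existing theory concerns only the uniqueness of the solution to a non-convex problem. We prove that the samples can be \emph{computed}, exactly and in polynomial time. For ReLU random features that interpolate class labels on nearly orthogonal inputs, a deterministic algorithm recovers the whole training set when $p\ge(1+\eps)dn$, and no procedure of any running time can do so when $p<(d-1)n$. Here $n$ may exceed every power of $d$. This follows from a theorem about bias-free ReLU networks of any depth and architecture: whenever the Jacobians of the features at the training inputs have joint rank $dn$, the last layer can be split efficiently into the contributions of the individual samples, without access to the rest of the network. The algorithm applies lattice reduction to quartic equations that interpolation imposes on the parameters. It requires finite-precision hidden weights, data with a density, and polynomially many bits of each trained parameter.
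\end{abstract}

\section{Introduction}

\begin{center}
\emph{If the parameters of a model determine its training set, can anyone compute it?}
\end{center}

Training images can often be recovered from the weights of a neural network by numerical optimization \cite{haim,loo}. Iurada, Bombari, Tommasi and Mondelli \cite{iurada} proposed a law for when this happens: all $n$ samples in $\R^d$ can be reconstructed once the number of parameters $p$ exceeds $dn$. For random features with $n=O(d)$ and $p\gg dn\log^2 d$, they proved that any $n$ points whose features span those of the training set must be close to training samples. This presupposes the span of the training features, while a released model contains a single vector of that span. They left open whether this vector determines the data, and whether the data can be found efficiently. Uniqueness has since been proved in related models \cite{tansley1,tansley2}. To our knowledge, no algorithm is known to succeed in polynomial time near $p=dn$.

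There is reason to doubt that one exists. The $k$-th trained parameter of a random features model has the form $\sum_i\alpha_i\phi(v_k^\top x_i)$. This is the output, at the input $v_k$, of a two-layer network whose neurons are the training samples. Reconstruction therefore resembles learning a network of width $n$ from about as many examples as it has weights. For $n$ proportional to $d$, Barbier et al.\ \cite{barbier} report that standard algorithms can fail at this task or take exponential time, and they suggest a statistical-to-computational gap.

We show that exact data reconstruction has no such gap. For ReLU random features,
\begin{center}
\emph{the training set can be computed in polynomial time when $p\ge(1+\eps)dn$,\\ and it is not determined when $p<(d-1)n$.}
\end{center}
The algorithm exploits a fact with no counterpart in the problem of learning a network: the model fits its own training labels. Our contributions are as follows.

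\begin{itemize}
\item Theorem \ref{thm:split} treats the last layer of an arbitrary bias-free ReLU network. The hidden layers may be deep, convolutional or residual, and may have been trained on the same data. If the $n$ Jacobians of the feature map have joint rank $dn$, a polynomial-time algorithm recovers the feature vector of every training sample up to scale, from the last layer alone.
\item Theorem \ref{thm:law} verifies the rank condition and recovers the samples themselves, for random features, neural tangent features and deep networks with a random last hidden layer. It needs $(1+\eps)dn$ parameters for nearly orthogonal samples and $O(dn\log n)$ for pairwise separated ones. Theorem \ref{thm:converse} shows that the constant $1$ cannot be improved, for any architecture.
\item Theorem \ref{thm:real} covers noisy real-valued labels. For random features it needs $O(dn)$ parameters throughout the regime $n=O(d)$ studied in \cite{iurada}.
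\end{itemize}

As in \cite{iurada,tansley1}, the trained parameters are the exact solution of the training problem. Our algorithms read polynomially many of their bits, with a large exponent, and they are not practical attacks on weights stored in single precision. High precision does not trivialize the problem, since Theorem \ref{thm:converse} holds even at infinite precision.

\section{Related work}

\paragraph{Guarantees for data reconstruction.}
Loo et al.\ \cite{loo} proved uniqueness at infinite width. Tansley et al.\ \cite{tansley1} showed that exact global minimizers of the reconstruction loss of \cite{iurada} approximate the data, under a width condition of order at least $dn^4$. Tansley and Cartis \cite{tansley2}, adapting a dimension count of Barzilai et al.\ \cite{barzilai}, proved identifiability with about $dn$ neurons for analytic activations. None of these results bounds the time needed to find the solution. Tensor methods are constructive but use more parameters. Wang et al.\ \cite{wang} invert a gradient with $p\gg d^2$ for $n$ at most of order $d^{1/4}$. Shen et al.\ \cite{shen} treat polynomial activations with at least of order $d^2$ neurons. Reconstruction from a head trained on top of a fixed network was studied empirically in \cite{oz}.

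\paragraph{Lattice methods.}
The LLL algorithm \cite{lll} solves several noiseless estimation problems that resist other known methods \cite{song,zadik,dk}. Our first step is a real-valued version of the orthogonal lattice attack of Nguyen and Stern on hidden subset sums \cite{ns}, which has been applied to federated learning \cite{li,yu}. That attack finds the span of some hidden integer vectors, and the hard part is then to separate them. Coron and Gini \cite{cg} separate binary vectors by linearization, using quadratically many coordinates, and we borrow this idea for Theorem \ref{thm:real}. Finding polynomial relations by applying LLL to monomials goes back to \cite{kll}. The main new ingredient here is that the interpolation equations separate the samples, with no further parameters and for every architecture (Proposition \ref{prop:relations}).

\section{Problem setup}

\paragraph{Notation.}
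We write $\Omega=(\Sph)^n$, $\phi(t)=\max(t,0)$, and $\col A$ for the column space of $A$. An integer $L\ge\max(n,d,p)$, known to the algorithm, measures the size of the problem. Each occurrence of $\poly$ is a fixed polynomial, and $C$ denotes absolute constants. Limits are taken as $n\to\infty$, and all other parameters may depend on $n$.

The training set consists of inputs $X=(x_1,\dots,x_n)$ and labels $Y=(y_1,\dots,y_n)$. The model is $f(x,\theta)=\varphi(x)^\top\theta$, with feature map $\varphi:\R^d\to\R^p$. Let $\Phi$ have rows $\varphi(x_i)^\top$. Gradient descent on the square loss, started at zero, converges to $\theta^*=\Phi^+Y$. When the rows of $\Phi$ are independent,
\begin{equation}\label{eq:theta}
\theta^*=\sum_{i=1}^n\alpha_i\varphi(x_i),\qquad \alpha=(\Phi\Phi^\top)^{-1}Y.
\end{equation}
An algorithm \emph{reconstructs the training set exactly in polynomial time} if, for every $\kappa\in(0,1)$, it outputs all pairs $(x_i,y_i)$, in some order and with error at most $\kappa$, using $\poly(L,\log(1/\kappa))$ bit operations. Reading a bit of $\theta^*$ counts as an operation.

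\begin{assumption}[Data distribution]\label{ass:data}
We have $n\ge2$ and $d\ge4$. The inputs $X$ have a density at most $2^L$ with respect to the uniform distribution on $\Omega$. The labels are non-zero integers with $|y_i|\le2^L$.
\end{assumption}

The samples need not be independent, and the labels, for instance $y_i=\pm1$, may depend on $X$ in any way. Any fixed set of inputs satisfies the density bound once each sample is moved at random within a cap of exponentially small radius, for a suitable polynomially large $L$. The normalization $\|x_i\|_2=\sqrt d$ of \cite{iurada} only rescales $\theta^*$ by a known factor.

\begin{assumption}[Feature map]\label{ass:features}
We have $\varphi(x)=J(x)x$, where $J(x)\in\Z^{p\times d}$ has entries of absolute value at most $2^L$. The map $J$ may depend on the training set.
\end{assumption}

Up to a known power of two, this covers any network built from bias-free linear layers with finite-precision weights, ReLU units, skip connections and max pooling. The matrix $J(x)$ is then the Jacobian at $x$. We write
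\[
J_i=J(x_i),\qquad A=[J_1,\dots,J_n]\in\Z^{p\times dn},\qquad T_i=\col J_i,\qquad T=\col A.
\]

\begin{assumption}[Over-parameterization]\label{ass:rank}
The matrix $A$ has rank $dn$, and $J_i^\top J_j\ne0$ for all $i,j$.
\end{assumption}

The rank condition requires $p\ge dn$, and it places no bound on the condition number. The second condition is mild: it holds whenever the kernel matrix $\Phi\Phi^\top$ has no zero entry.

\section{Main results}

We begin with the statement that does not depend on the architecture.

\begin{theorem}\label{thm:split}
Let Assumption \ref{ass:data} hold. There is a deterministic algorithm that takes only $d$, $L$ and $\theta^*$, runs in time $\poly(L)$, and has the following property with probability at least $1-2^{-L}$ over $X$. For all admissible labels and all feature maps satisfying Assumptions \ref{ass:features} and \ref{ass:rank}, it outputs, up to a permutation, rational bases of $T_1,\dots,T_n$ and rational matrices $\Pi_1,\dots,\Pi_n$ such that
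\[
\Pi_i\theta^*=\alpha_i\varphi(x_i),\qquad |\alpha_i|\ge2^{-\poly(L)},\qquad i\in[n].
\]
\end{theorem}

Thus the sum (\ref{eq:theta}) can be undone term by term, and reconstructing a training set reduces to inverting the feature map at one input at a time. The proof is in Appendix \ref{app:split}.

\medskip\noindent\emph{Proof sketch.}
Put $z_i=\alpha_ix_i$, so that $\theta^*=Az$ with $A$ an integer matrix and $z\in\R^{dn}$. The algorithm has three steps.

\emph{Step 1: linear relations.} The integer vectors of moderate length that are almost orthogonal to $\theta^*$ are orthogonal to $T$. Lattice reduction finds them, and so it finds $T$. Coordinates on $T$ give us $z$ up to an unknown linear change of variables, which mixes all the samples.

\emph{Step 2: quartic relations.} The quadratic form $q_i(z)=z_i^\top J_i^\top Az$ equals $\alpha_i\varphi(x_i)^\top\theta^*=\alpha_iy_i$, because the model interpolates. Since $\|x_i\|_2=1$,
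\begin{equation}\label{eq:quartic}
q_i(z)^2-y_i^2\,z_i^\top z_i=0 .
\end{equation}
This equation has integer coefficients. Lattice reduction, applied to the monomials of degrees $2$ and $4$ in our coordinates, finds all equations involving these degrees. We keep only their quadratic parts, an operation that commutes with linear changes of variables. The core of the proof shows that we obtain exactly the span of the forms $z_i^\top z_i$. To see this, we let the data range over the complex sphere. The vectors $z$ then sweep out a variety that passes through the origin, and its tangent cone there is $\{z_i^\top z_i=0\text{ for all }i\}$.

\emph{Step 3: splitting.} The forms $z_i^\top z_i$ involve disjoint blocks of variables. A generalized eigenvalue problem recovers the blocks, which are the spaces $T_i$. \qed

\begin{remark}[Other training objectives]
The same algorithm splits the ridge solution when the ridge parameter $\lambda$ is a rational number of at most $L$ bits: in the proof, replace $A^\top A$ by $A^\top A+\lambda I$. The maximum-margin classifier, normalized to margin one, is the minimum-norm interpolator of its support vectors. By a union bound over subsets of $[n]$, with $2L$ in place of $L$, the theorem applies to these support vectors as well.
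\end{remark}

Consider now a fully connected network $\phi(W_\ell\cdots\phi(W_1x))$ whose integer weights are described by at most $L$ bits in total. Call it \emph{layerwise injective} at $x$ if, in each layer, the rows of $W_k$ with positive pre-activation form a matrix of full column rank. Such a network can be inverted one layer at a time, as in \cite{lei}.

\begin{corollary}\label{cor:fc}
In the setting of Theorem \ref{thm:split}, suppose that $\varphi$ is a known fully connected network that is layerwise injective at each $x_i$. Then the training set is reconstructed exactly in polynomial time.
\end{corollary}

It remains to determine when Assumption \ref{ass:rank} holds. Let $G\in\R^{N\times m}$ have independent standard Gaussian entries. Let $V=\lfloor2^bG\rfloor$ be its entrywise rounding to $b$ fractional bits, where $6\log_2(pm)\le b\le L$. We consider three models.
\begin{itemize}
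\item \emph{Random features:} $\varphi(x)=\phi(Vx)$, with $N=p$ and $m=d$.
\item \emph{Deep features:} $\varphi(x)=\phi(V\psi(x))$, with $N=p\ge3m$. Here $\psi:\R^d\to\R^m$ is any fully connected network as above, possibly trained on the data, that is layerwise injective at each $x_i$.
\item \emph{Neural tangent features} \cite{mz}: $\varphi(x)=\one\{Gx>0\}\otimes x$, with $N=p/d$ and $m=d$. This model needs no rounding.
\end{itemize}
In the first and third models, set $\psi(x)=x$. The matrix $G$ is independent of $(X,Y,\psi)$. Put $h_i=\psi(x_i)/\|\psi(x_i)\|_2$, and let $\mu\in(0,1)$ be such that $\max_{i\ne j}|h_i^\top h_j|\le\mu$ with probability $1-o(1)$.

\begin{theorem}\label{thm:law}
Let Assumption \ref{ass:data} hold and fix $\eps>0$. Suppose that either
\[
\textup{(a)}\quad \mu\log n\to0\ \text{ and }\ p\ge(1+\eps)dn,
\qquad\text{or}\qquad
\textup{(b)}\quad p\ge\frac{C\,dn\log n}{\sqrt{1-\mu^2}}.
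\]
Then, in each of the three models, with probability $1-o(1)$, the training set is reconstructed exactly in polynomial time from $\theta^*$ and the hidden weights.
\end{theorem}

The independent sub-Gaussian samples of \cite{iurada} have $\mu=O(\sqrt{\log n/d})$. For random and neural tangent features on such data, (a) therefore applies whenever $\log n=o(d^{1/3})$. Case (b) allows strongly correlated data, such as clustered samples. The signs of the samples are recovered too, although they are sometimes flipped in the ReLU experiments of \cite{iurada}. The proof is in Appendix \ref{app:law}.

\medskip\noindent\emph{Proof sketch.}
Each neuron has an activation pattern in $\{0,1\}^n$ on the training set. For random and deep features, $A$ has rank $dn$ with high probability once these patterns contain $d$ disjoint bases of $\R^n$. So we must show that about $n$ neurons yield a basis, even though the coordinates of a pattern are strongly dependent when $n\gg d$. Reflecting a neuron across a nearby hyperplane $h_i^\perp$ preserves its distribution and usually flips only the $i$-th bit. A subspace of large codimension can contain only a small fraction of the patterns related by such flips. Hence almost every new neuron raises the rank. \qed

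\medskip
The next result, proved in Appendix \ref{app:converse}, shows that the threshold in (a) is sharp.

\begin{theorem}\label{thm:converse}
Let Assumptions \ref{ass:data} and \ref{ass:features} hold, and let $p<(d-1)n$. Consider any measurable estimator that sees $\theta^*$, $Y$, $A$, the integer weights of the network, and any randomness independent of $X$. With probability one, its output is not $\{x_1,\dots,x_n\}$.
\end{theorem}

With noisy real labels, equation (\ref{eq:quartic}) no longer has integer coefficients. For random features, the binary activation patterns can take its place, as shown in Appendix \ref{app:real}.

\begin{theorem}\label{thm:real}
Consider random features, and let $(X,Y)$ have a density at most $2^L$ with respect to the uniform distribution on $\Omega\times[-1,1]^n$. Fix $\eps>0$. If $\mu\log n\to0$ and $p\ge\max\{(1+\eps)dn,\,Cn^2\}$, then with probability $1-o(1)$ the training set is reconstructed exactly in polynomial time from $\theta^*$ and $V$.
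\end{theorem}

\section{Conclusions}

For ReLU random features and neural tangent features with class labels, exact reconstruction of nearly orthogonal data passes from impossible to polynomial time at $p=dn$. The mechanism does not rely on randomness in the network, since it needs only a rank condition on the Jacobians. Several questions remain open. We have not treated smooth activations or biases, and we have not analyzed gradient descent on the reconstruction loss of \cite{iurada}. Most importantly, a computational gap may appear when the trained parameters are rounded to a few bits. By our results, a hardness proof for the models above would have to use that rounding.

\appendix

\section{Additional notation and preliminaries}

In this section, $\omega$ is a random point of $\Omega'=\Omega\times[-1,1]^{n'}$, where $n'\in\{0,n\}$. Its density with respect to the uniform distribution is at most $2^L$, and $\Lambda\ge L$ is an integer.

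\begin{lemma}\label{lem:small}
Let $P$ be an integer polynomial of degree at most $\Lambda$ that does not vanish identically on $\Omega'$. For every $s\ge1$, we have $|P(\omega)|\ge2^{-\poly(\Lambda,s)}$ with probability at least $1-2^{-s}$.
\end{lemma}

\begin{proof}
The two maps $t\mapsto\pm(2t,1-\|t\|_2^2)/(1+\|t\|_2^2)$, defined on the unit ball of $\R^{d-1}$, cover $\Sph$ and have Jacobian at most $2^{d-1}$. They give $2^n$ charts of $\Omega'$, each defined on a subset of $[-1,1]^r$ with $r\le dn$. In each chart, $\omega$ has density at most $2^{\poly(\Lambda)}$. Fix a chart and put
\[
\tilde P=P\cdot\prod_{i=1}^n(1+\|t_i\|_2^2)^\Lambda .
\]
This is an integer polynomial of degree at most $2\Lambda$ in each variable, and $|P|\ge2^{-n\Lambda}|\tilde P|$ on the chart. It is non-zero because $P$ is analytic and $\Omega'$ is connected.

For $\eta\in(0,1)$, we claim that $|\tilde P|\ge\eta^{2\Lambda r}$ outside a fraction $2\Lambda r\eta$ of the cube. View $\tilde P$ as a polynomial in its last variable, with leading coefficient $a$. Then $|\tilde P|\ge|a|\eta^{2\Lambda}$ unless that variable is within $\eta$ of one of at most $2\Lambda$ roots. Repeat the argument for $a$, until a non-zero integer remains. This proves the claim, and the choice $\eta=2^{-s-\poly(\Lambda)}$ gives the lemma.
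\end{proof}

Consider a rational map $F=(F_1,\dots,F_k)/F_0$, where $F_0$ does not vanish identically on $\Omega'$. We say that $F$ has \emph{size} at most $\Lambda$ if $k\le\Lambda$ and each $F_a$ is an integer polynomial of degree at most $\Lambda$ whose coefficients have $\ell_1$ norm at most $2^\Lambda$. Its space of relations is
\[
\Rel(F)=\Big\{c\in\R^k:\ \sum_{a=1}^kc_aF_a=0\text{ on all of }\Omega'\Big\}.
\]

\begin{lemma}\label{lem:lll}
There is a deterministic algorithm, running in time $\poly(\Lambda)$, with the following property. Let $\mathcal F$ be a family of at most $2^\Lambda$ maps of size at most $\Lambda$. With probability at least $1-2^{-\Lambda}$, for every $F\in\mathcal F$, the algorithm computes an integer basis of $\Rel(F)$ from $\Lambda$ and $\poly(\Lambda)$ bits of $F(\omega)$. On this event, $\|F(\omega)\|_2\le2^{\poly(\Lambda)}$.
\end{lemma}

\begin{proof}
Fix a chart as in Lemma \ref{lem:small}. Then $\Rel(F)$ is the kernel of the integer matrix whose columns list the coefficients of $\tilde F_1,\dots,\tilde F_k$. Its entries are at most $2^{\poly(\Lambda)}$. By Cramer's rule, applied to a maximal independent set of rows, $\Rel(F)$ has a basis of integer vectors of norm at most $R=2^{\poly(\Lambda)}$. Put $R'=2^kR$. Note that $|F_0|\le2^\Lambda$ on $\Omega'$. By Lemma \ref{lem:small} and a union bound, there is $\eta=2^{-\poly(\Lambda)}$ such that, with probability at least $1-2^{-\Lambda}$, every $F\in\mathcal F$ satisfies $|F_0(\omega)|\ge\eta$ and
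\begin{equation}\label{eq:gap}
|c^\top F(\omega)|\ge\eta\qquad\text{for all }c\in\Z^k\setminus\Rel(F)\text{ with }\|c\|_2\le R'.
\end{equation}
The first bound gives $\|F(\omega)\|_2\le2^{\poly(\Lambda)}$.

Choose an integer $s=\poly(\Lambda)$ with $2^s\eta>(1+\sqrt k)R'$, and compute $w\in\Z^k$ with $\|w-2^sF(\omega)\|_\infty\le1$. Run LLL on the rank-$k$ lattice $\{(c,c^\top w):c\in\Z^k\}$. In polynomial time, it returns a basis with the following guarantee \cite[(1.12), (1.26)]{lll}: if the lattice has $r$ independent vectors of norm at most $\rho$, then the first $r$ basis vectors have norm at most $2^{(k-1)/2}\rho$.

For $c\in\Rel(F)$ we have $|c^\top w|\le\sqrt k\|c\|_2$. So at least $\dim\Rel(F)$ basis vectors have norm at most $2^{(k-1)/2}\sqrt{k+1}\,R\le R'$. Conversely, a lattice vector of norm at most $R'$ has $|c^\top F(\omega)|\le2^{-s}(1+\sqrt k)R'<\eta$, so $c\in\Rel(F)$ by (\ref{eq:gap}). The basis vectors of norm at most $R'$ therefore give a basis of $\Rel(F)$.
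\end{proof}

The next lemma is a block version of Jennrich's algorithm \cite{harshman}.

\begin{lemma}\label{lem:blocks}
Let $M$ be an unknown invertible rational $kn\times kn$ matrix. Suppose we are given a rational basis $Q_1,\dots,Q_n$ of the space $\{M^\top\diag(c_1I_k,\dots,c_nI_k)M:c\in\R^n\}$. Then the images under $M^{-1}$ of the $n$ coordinate blocks can be computed in polynomial time, up to their order.
\end{lemma}

\begin{proof}
Write $Q(t)=\sum_at^{a-1}Q_a=M^\top\diag(c_i(t)I_k)M$. The $c_i$ are linearly independent rational polynomials of degree less than $n$. So $Q(t_0)$ is invertible for some integer $0\le t_0\le n^2$. The polynomials $c_i/c_i(t_0)$ are distinct, so they take distinct values at some integer $0\le t_1\le n^3$. Then
\[
Q(t_0)^{-1}Q(t_1)=M^{-1}\diag\Big(\frac{c_i(t_1)}{c_i(t_0)}I_k\Big)M
\]
has $n$ distinct rational eigenvalues, and its eigenspaces are the required spaces. We find $t_0$ and $t_1$ by trial, and the eigenvalues by factoring the characteristic polynomial \cite{lll}.
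\end{proof}

Finally, we recall some algebraic geometry. Transposes of complex vectors involve no conjugation. A complex quadratic form of rank at least $3$ is irreducible, so it divides every polynomial that vanishes on its zeros. For $d\ge3$, the cone $\mathcal C=\{w\in\C^d:w^\top w=0\}$ and the complex sphere $\Sigma=\{x\in\C^d:x^\top x=1\}$ are irreducible varieties of dimension $d-1$, and their powers are irreducible. The cone spans $\C^d$, and $\Sph$ is Zariski dense in $\Sigma$.

If $\cM$ is an irreducible complex variety containing $0$, its \emph{tangent cone} at $0$ is the common zero set of the lowest-degree homogeneous parts of the polynomials vanishing on $\cM$. The tangent cone has the same dimension as $\cM$ \cite[Chapter 9, \S7]{clo}.

\section{Proof of Theorem \ref{thm:split} and Corollary \ref{cor:fc}}\label{app:split}

We first prove a deterministic statement. Let $n\ge2$ and $d\ge4$, and let $Y\in\R^n$ have no zero entry. Let $H\in\R^{dn\times dn}$ be positive definite, with $d\times d$ blocks $H_{ij}\ne0$. For $X\in\Omega$, define
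\[
K(X)=(x_i^\top H_{ij}x_j)_{i,j},\qquad\alpha(X)=K(X)^{-1}Y,\qquad z(X)=(\alpha_1x_1,\dots,\alpha_nx_n).
\]
The matrix $K(X)$ is positive definite, so these are well defined.

\begin{proposition}\label{prop:relations}
\textup{(a)} No non-zero linear form vanishes on $z(\Omega)$.

\textup{(b)} Let $P_2$ be a quadratic form. There is a quartic form $P_4$ such that $P_2+P_4$ vanishes on $z(\Omega)$ if and only if $P_2$ is a linear combination of $z_1^\top z_1,\dots,z_n^\top z_n$.
\end{proposition}

For non-empty $B\subseteq[n]$, define $K_B$, $\alpha_B$ and $z_B$ in the same way from the samples in $B$, and pad $z_B$ with zero blocks outside $B$. Let $\cM_B\subseteq\C^{dn}$ be the Zariski closure of $z_B((\Sph)^B)$. It is irreducible, and it contains $z_B(X)$ for every complex $X\in\Sigma^B$ with $\det K_B(X)\ne0$. It is also closed in the Euclidean topology. We call a matrix \emph{scalar} if it is a multiple of the identity.

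\begin{lemma}\label{lem:add}
Let $B\ne\emptyset$ and $k\notin B$. If $H_{kk}$ is not scalar, or if $|B|\ge2$, then $\cM_B\subseteq\cM_{B\cup\{k\}}$.
\end{lemma}

\begin{proof}
The idea is to add a complex sample that the model already fits. For $X\in(\Sph)^B$, let $E$ be the matrix with columns $H_{kj}x_j$, $j\in B$, and put
\[
c=EK_B^{-1}Y_B,\qquad\Delta=H_{kk}-EK_B^{-1}E^\top,\qquad\Xi=y_k^2I-cc^\top .
\]
The matrix $\Delta$ is a Schur complement of a positive definite matrix, so it is positive definite. Call $X$ \emph{good} if $c\ne0$ and $\Delta$ is not a multiple of $\Xi$.

Let $X$ be good. The form $x^\top\Xi x$ has rank at least $d-1\ge3$, and it divides neither $c^\top x$ nor $x^\top\Delta x$. So there is $x\in\C^d$ with $x^\top\Xi x=0$, $c^\top x\ne0$ and $x^\top\Delta x\ne0$. Rescale it so that $c^\top x=y_k$. Then $x^\top\Xi x=0$ gives $x\in\Sigma$. With $x_k=x$, we have
\[
K_{B\cup\{k\}}=\begin{pmatrix}K_B&E^\top x\\x^\top E&x^\top H_{kk}x\end{pmatrix},
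\qquad\det K_{B\cup\{k\}}=(x^\top\Delta x)\det K_B\ne0 .
\]
This matrix maps $(\alpha_B,0)$ to $(Y_B,y_k)$. Hence $z_B(X)=z_{B\cup\{k\}}(X,x)\in\cM_{B\cup\{k\}}$.

It remains to show that good points are dense. Each of the two conditions fails on the zero set of real-analytic functions on a connected manifold. So it suffices to show that neither fails everywhere. Let $c_j$ be the columns of $EK_B^{-1}$. Replacing each $x_j$ by $\sigma_jx_j$, with $\sigma_j=\pm1$, leaves $\Delta$ unchanged and replaces $c$ by $\sum_j\sigma_jy_jc_j$. If $c$ vanished everywhere, so would every $c_j$, and hence $E$. This contradicts $H_{kj}\ne0$.

Suppose now that $\Delta=\gamma(X)\Xi$ for every $X$, where necessarily $\gamma(X)\ne0$. Given $e\in\R^d$, choose each $x_j$ orthogonal to $H_{jk}e$. Then $E^\top e=0$ and $c^\top e=0$, so $H_{kk}e=\Delta e=\gamma y_k^2e$. Every vector is thus an eigenvector of $H_{kk}$, which must be scalar. This settles the first case.

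In the case $|B|\ge2$, note that $\gamma y_k^2$ is the only eigenvalue of $\Delta$ of multiplicity at least $d-1$. So $\Delta$ determines $cc^\top$, which is therefore unchanged by the sign flips. The coefficient of $\sigma_j\sigma_l$ gives $c_jc_l^\top+c_lc_j^\top=0$, that is, $\|c_j\|_2^2\|c_l\|_2^2=0$, for all $j\ne l$ and all $X$. By analyticity, there is $l\in B$ such that $c_j$ vanishes identically for every $j\ne l$. For such a $j$, the identity $E=(EK_B^{-1})K_B$ reads
\[
H_{kj}x_j=(x_l^\top H_{lj}x_j)\,c_l .
\]
Choosing $x_l$ orthogonal to $H_{lj}x_j$ gives $H_{kj}x_j=0$ for every $x_j$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:origin}
The variety $\cM_{[n]}$ contains $0$.
\end{lemma}

\begin{proof}
We first show that $0\in\cM_B$ whenever $K_B(W)$ is invertible for some $W\in\mathcal C^B$. Each $w_i$ is then non-zero, and
\[
x_i(t)=\frac{w_i}{t}+\frac{t\,\bar w_i}{2\,w_i^\top\bar w_i}\in\Sigma\qquad(t\ne0).
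\]
As $t\to0$, we have $t^2K_B(X(t))\to K_B(W)$. So $\alpha_B=O(t^2)$ and $z_B=O(t)\to0$.

If $H_{11}$ or $H_{22}$ is scalar, then $\det K_{\{1,2\}}(W)=-(w_1^\top H_{12}w_2)^2$ on $\mathcal C^2$. This is non-zero somewhere, because $\mathcal C$ spans $\C^d$. So $0\in\cM_{\{1,2\}}$. Otherwise, $w^\top H_{11}w\ne0$ for some $w\in\mathcal C$, and $0\in\cM_{\{1\}}\subseteq\cM_{\{1,2\}}$ by Lemma \ref{lem:add}. The same lemma adds the remaining indices one at a time.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:relations}]
(a) Suppose that $\sum_ic_i^\top z_i$ vanishes on $z(\Omega)$. Fix $X$ and put $u=(c_i^\top x_i)_i$. Evaluating the form at the points $(\sigma_ix_i)_i$ gives $u^\top K(X)^{-1}\diag(\sigma)Y=0$ for all $\sigma\in\{\pm1\}^n$. The vectors $\diag(\sigma)Y$ span $\R^n$, so $u=0$. Since $X$ is arbitrary, every $c_i$ is zero.

(b) Put $q_i(z)=z_i^\top\sum_jH_{ij}z_j$. Then $q_i(z(X))=\alpha_i(K\alpha)_i=\alpha_iy_i$. So $q_i^2-y_i^2z_i^\top z_i$ vanishes on $\cM=\cM_{[n]}$, which proves the ``if'' direction.

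By (a), no $\alpha_i$ vanishes identically. On the dense open subset of $\Sigma^n$ where $\det K$ and all $\alpha_i$ are non-zero, the map $z$ is inverted by $x_i=y_iz_i/q_i(z)$. So $\dim\cM=(d-1)n$. By Lemma \ref{lem:origin}, $\cM$ has a tangent cone at $0$, also of dimension $(d-1)n$. The polynomials $q_i^2-y_i^2z_i^\top z_i$ show that it lies in $\mathcal C^n$. Since $\mathcal C^n$ is irreducible and has the same dimension, the tangent cone equals $\mathcal C^n$.

Now let $P_2+P_4$ vanish on $z(\Omega)$, and hence on $\cM$. Then $P_2$ vanishes on $\mathcal C^n$. Write $P_2=\sum_{i,j}z_i^\top Q_{ij}z_j$ with $Q$ symmetric. Setting all blocks but one to zero shows that $w^\top Q_{ii}w$ vanishes on $\mathcal C$, so $Q_{ii}$ is scalar. Keeping two blocks then gives $w^\top Q_{ij}w'=0$ for all $w,w'\in\mathcal C$ and $i\ne j$. Hence $Q_{ij}=0$.
\end{proof}

\paragraph{Proof of Theorem \ref{thm:split}.}
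There are at most $2^{\poly(L)}$ integer pairs $(A,Y)$ allowed by Assumptions \ref{ass:data}--\ref{ass:rank}. For each \emph{fixed} pair, take $H=A^\top A$ and define the following maps on all of $\Omega$:
\begin{itemize}
\item $F^{A,Y}(X)=Az(X)$;
\item $F^{A,Y,I}(X)$, the list of all monomials of degrees $2$ and $4$ in the entries of $A_Iz(X)$, for each set $I$ of $dn$ rows such that the submatrix $A_I$ is invertible.
\end{itemize}
By Cramer's rule, these are rational maps of size $\poly(L)$, with denominators $\det K$ and $(\det K)^4$. Apply Lemma \ref{lem:lll} to the family of all these maps, with $\Lambda=\poly(L)>L$. Also apply Lemma \ref{lem:small} to all the integer polynomials $\alpha_i\det K$, which do not vanish identically by Proposition \ref{prop:relations}(a). With probability at least $1-2^{-L}$ over $X$, the algorithm of Lemma \ref{lem:lll} succeeds on every map in the family, and $|\alpha_i|\ge2^{-\poly(L)}$ for every pair. This event covers the pair $(A,Y)$ that actually occurs, however it depends on $X$. For that pair, $\theta^*=F^{A,Y}(X)$ by (\ref{eq:theta}).

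\emph{Step 1.} By Proposition \ref{prop:relations}(a), $\Rel(F^{A,Y})=T^\perp$. So we compute $T$ and $n=\dim T/d$. We then choose $dn$ coordinates $I$ such that the projection $T\to\R^I$ is bijective. Equivalently, $A_I$ is invertible.

\emph{Step 2.} The monomials of $\theta^*_I$ give $F^{A,Y,I}(X)$ to the required precision, so we compute $\Rel(F^{A,Y,I})$. Its elements are the pairs of a quadratic and a quartic form whose sum vanishes on $A_Iz(\Omega)$. We discard the quartic parts. By Proposition \ref{prop:relations}(b), what remains is the space of Lemma \ref{lem:blocks}, with $k=d$ and $M=A_I^{-1}$.

\emph{Step 3.} Lemma \ref{lem:blocks} returns the projections of $T_1,\dots,T_n$ to $\R^I$, which we lift back to $T$. Let $\Pi_i$ be the identity on $T_i$, and zero on $T^\perp$ and on the other $T_j$. Then $\Pi_i\theta^*=J_iz_i=\alpha_i\varphi(x_i)$. \qed

\paragraph{Proof of Corollary \ref{cor:fc}.}
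Fix $i$. Let $D_k$ be the diagonal $0/1$ matrix of the units of layer $k$ that are active at $x_i$, and let $T^{(k)}=\col(D_kW_k\cdots D_1W_1)$. We know $T^{(\ell)}=T_i$. A coordinate vanishes on $T^{(k)}$ exactly when its unit is inactive, so $T^{(k)}$ determines $D_k$. Since $D_kW_k$ is injective, $T^{(k-1)}=(D_kW_k)^+T^{(k)}$. Keeping each space in reduced echelon form, we obtain every $D_k$, and hence $J_i$, in polynomial time.

Now $z_i=J_i^+\Pi_i\theta^*$ and $x_i=\pm z_i/\|z_i\|_2$, where $\|z_i\|_2=|\alpha_i|\ge2^{-\poly(L)}$. The sign is determined by
\[
\one^\top J_ix_i=\|\varphi(x_i)\|_1\ge\sigma_{\min}(J_i)\ge2^{-\poly(L)} .
\]
Finally, $y_i=x_i^\top J_i^\top\theta^*$. Each of these operations loses at most $\poly(L)$ bits of accuracy. \qed

\section{Proof of Theorem \ref{thm:law}}\label{app:law}

We condition on $(X,Y,\psi)$ with $\max_{i\ne j}|h_i^\top h_j|\le\mu$, and put $\delta=\sqrt{1-\mu^2}$. For $g\sim\mathcal N(0,I_m)$, let $\xi_i=g^\top h_i$, and let $s(g)=(\one\{\xi_i>0\})_{i\in[n]}$ be its activation pattern. Let $S\in\{0,1\}^{N\times n}$ list the patterns of the rows of $G$. A \emph{basis} of $S$ is a set of $n$ linearly independent rows. The following lemma replaces Odlyzko's bound for independent signs \cite{odlyzko}.

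\begin{lemma}\label{lem:escape}
Let $\eta\in(0,1)$, and let $U\subset\R^n$ be a subspace of codimension $j\ge1$. Then $\P(s(g)\notin U)\ge1/t_j$, where
\[
t_j=\frac1{(1-\eta)^2}\Big[\frac1\delta+\frac6j\Big(1+\frac{n\mu}{\eta\delta}\Big)\Big].
\]
\end{lemma}

\begin{proof}
Choose $I\subseteq[n]$ of size $j$ such that each vector of $U$ is determined by its coordinates outside $I$. Put $Z=\{s(g)\notin U\}$ and $q=\P(Z)$. Let $R_i$ be the reflection across $h_i^\perp$, and let $F_i$ be the event that $s(g)$ and $s(R_ig)$ differ exactly in coordinate $i$.

The pattern $s(g)$ and the patterns $s(R_ig)$, for those $i\in I$ with $g\in F_i$, are distinct and agree outside $I$. At most one of them lies in $U$, so
\[
\sum_{i\in I}\one_{F_i}(g)\,\one\{s(R_ig)\in U\}\le\one_Z(g).
\]
Since $R_i$ preserves both $F_i$ and the Gaussian measure, taking expectations gives
\begin{equation}\label{eq:reflect}
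\sum_{i\in I}\P(F_i\setminus Z)\le q .
\end{equation}

Let $\tau=\min\{1,\eta\delta/(n\mu)\}$, $E_i=\{|\xi_i|\le\tau\}$ and $\beta=\P(E_i)\ge\tau/2$. For $l\ne i$, write $\xi_l=\rho\xi_i+\sqrt{1-\rho^2}\,\zeta$, where $|\rho|\le\mu$ and $\zeta$ is standard Gaussian and independent of $\xi_i$. The reflection $R_i$ changes the sign of $\xi_i$ and fixes $\zeta$. On $E_i$, it can change the sign of $\xi_l$ only if $|\zeta|\le\mu\tau/\delta$. Hence
\[
\P(E_i\setminus F_i)\le\beta\,n\mu\tau/\delta\le\eta\beta .
\]
The same decomposition gives $\P(E_i\cap E_l)\le\beta\,\P(|\zeta|\le\tau/\delta)\le\beta^2/\delta$.

Let $\nu=\sum_{i\in I}\one_{E_i}$ and $a=\E\nu=j\beta$, so that $\E\nu^2\le a+a^2/\delta$. By Cauchy--Schwarz and (\ref{eq:reflect}),
\[
a=\E[\nu\one_Z]+\E[\nu\one_{Z^c}]\le\sqrt{q(a+a^2/\delta)}+q+\eta a .
\]
With $u=(1-\eta)a$, this implies $u^2-2uq\le q(a+a^2/\delta)$; the left side is negative when $u<q$. Thus $u^2\le q(3a+a^2/\delta)$, that is, $1/q\le(1-\eta)^{-2}(1/\delta+3/a)$. The bound $a\ge j\tau/2$ concludes the proof.
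\end{proof}

\begin{lemma}\label{lem:bases}
Let $r\ge1$. Suppose that $\mu\log n\to0$ and $N\ge(1+\eps)rn$, or that $N\ge Crn\log n/\delta$. Then, with probability $1-o(1)$, $S$ has $r$ disjoint bases, and any two columns of $S$ have a $1$ in a common row.
\end{lemma}

\begin{proof}
Reveal the rows one at a time and build the bases greedily, one after the other. By Lemma \ref{lem:escape}, the number of rows used is stochastically dominated by a sum of independent geometric variables with means $t_1,\dots,t_n$, each repeated $r$ times. Put
\[
t^*=\frac1{(1-\eta)^2}\Big[\frac n\delta+6\Big(1+\frac{n\mu}{\eta\delta}\Big)\log(en)\Big]\ge\sum_{j=1}^nt_j .
\]
The sum has mean at most $rt^*$ and variance at most $r\sum_jt_j^2\le rt_1t^*$. Since $t_1\le t^*/\log(en)$, Chebyshev's inequality shows that it exceeds $(1+\eta)rt^*$ with probability at most $1/(\eta^2\log(en))$. In the first case, $t^*=(1+o(1))(1-\eta)^{-2}n$, and we take $\eta$ small in terms of $\eps$. In the second case, we take $\eta=1/2$.

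Two given columns both have a $1$ in a given row with probability $(\pi-\arccos h_i^\top h_j)/(2\pi)\ge\delta/(2\pi)$. In both cases $N\delta\ge n/2$ for large $n$. So the second claim fails with probability at most $n^2e^{-n/(4\pi)}$.
\end{proof}

The next lemma shows that, given its activation patterns, the rounded matrix behaves like a generic one.

\begin{lemma}\label{lem:round}
Let $N=p\ge n$. For each value of $S$, let $P_S$ be a non-zero real polynomial in the entries of a $p\times m$ matrix, of degree at most $C(pm)^2$. With probability $1-o(1)$, the rows of $V$ have the patterns $S$, and $P_S(V)\ne0$.
\end{lemma}

\begin{proof}
Put $b'=\lfloor b/2\rfloor$, so that $2^{b'}\ge(pm)^3/2$, and let $V'=\lfloor2^{b'}G\rfloor$. The matrices $G$, $V$ and $V'$ have the same patterns unless $|g^\top h_i|\le\sqrt m\,2^{-b'}$ for some row $g$ of $G$ and some $i$. This has probability at most $pn\sqrt m\,2^{-b'}=o(1)$.

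Condition on $V'$, and let $S'$ list its patterns. With probability $1-o(1)$, the entries of $2^{-b'}V'$ are at most $pm$ in absolute value. The Gaussian density then varies by a factor of at most $2$ on each rounding interval. So the entries of $V$ are conditionally independent, and each takes any given value with probability at most $2^{1-b'}$. By the Schwartz--Zippel lemma, $P_{S'}(V)=0$ with probability at most $2^{1-b'}\deg P_{S'}=o(1)$.
\end{proof}

\paragraph{Proof of Theorem \ref{thm:law}.}
Consider deep features, of which random features are the case of depth zero. After replacing $L$ by $\poly(L)$, the size bounds on the network $\varphi$ hold with probability $1-o(1)$. Write $\psi(x_i)=M_ix_i$, where the Jacobian $M_i$ has rank $d$ by layerwise injectivity. If the rows $v_k$ of $V$ have the patterns $S$, then the $k$-th row of $A$ is
\[
(S_{k1}v_k^\top M_1,\ \dots,\ S_{kn}v_k^\top M_n).
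\]
By Lemma \ref{lem:bases}, we may assume that $S$ has disjoint bases $B_1,\dots,B_d$.

Fix $S$ and regard the $v_k$ in this formula as free variables. Choose $R=[r_1,\dots,r_d]\in\R^{m\times d}$ such that every $R^\top M_i$ is invertible, and set $v_k=r_j$ for $k\in B_j$. If $Az=0$, the rows in $B_j$ give $r_j^\top M_iz_i=0$ for all $i$. As this holds for every $j$, we get $z=0$. So some $dn\times dn$ minor of $A$ is a non-zero polynomial in $V$, of degree $dn$.

By Hoeffding's inequality, each column of $S$ has at least $p/3\ge m$ ones, with probability at least $1-ne^{-p/18}$. For each $i$, choose $m$ such rows and take the corresponding $m\times m$ minor of $V$. Apply Lemma \ref{lem:round} to the product of these $n$ minors and the minor of $A$. With probability $1-o(1)$, $A$ has rank $dn$ and $\varphi$ is layerwise injective at every $x_i$. Any two samples share an active unit by Lemma \ref{lem:bases}, so $\varphi(x_i)^\top\varphi(x_j)>0$. Thus Assumption \ref{ass:rank} holds and Corollary \ref{cor:fc} applies.

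For neural tangent features, let $s_i$ be the $i$-th column of $S$. Then $J_i=s_i\otimes I_d$ is an integer matrix, $A=S\otimes I_d$ and $J_i^\top J_j=(s_i^\top s_j)I_d$. Assumption \ref{ass:rank} follows from Lemma \ref{lem:bases} with $r=1$. Theorem \ref{thm:split} gives $T_i$, whose support gives $s_i$. We then obtain $\pm x_i$ from $J_i^+\Pi_i\theta^*$. With probability $1-o(1)$, each vector $Gx_i$ has an entry larger than $1$. Then $s_i^\top Gx_i\ge1$, which determines the sign. Finally, $y_i=x_i^\top J_i^\top\theta^*$. \qed

\section{Proof of Theorem \ref{thm:converse}}\label{app:converse}

Condition on the randomness that is independent of $X$. The labels, the matrix $A$, the integer weights and the order in which the samples are output take countably many values in total. Fix one such value, and put $\Theta(X)=\Phi(X)^+Y$, where $\Phi(X)$ has rows $(J_ix_i)^\top$. It suffices to show that the measurable set $\mathcal G\subseteq\Omega$ on which the estimator maps $\Theta(X)$ to $X$ is null.

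The map $\Theta$ is real-analytic on the open set of full measure where $\Phi(X)$ has maximal rank. Outside a further null set, its differential has locally constant rank, which is at most $p<\dim\Omega$. By the constant rank theorem, near each remaining point $\Theta$ is, in suitable coordinates, a linear map with a non-trivial kernel. Since $\Theta$ is injective on $\mathcal G$, each fibre of this map meets $\mathcal G$ at most once. By Fubini's theorem, $\mathcal G$ is null in each such neighborhood, and countably many neighborhoods suffice. \qed

\section{Proof of Theorem \ref{thm:real}}\label{app:real}

We keep the notation of Appendix \ref{app:law}.

\begin{lemma}\label{lem:pairs}
If $\mu\log n\to0$ and $p\ge Cn^2$, then with probability $1-o(1)$ the columns $s_i$ of $S$ and their entrywise products $s_i\circ s_l$, $i<l$, are linearly independent.
\end{lemma}

\begin{proof}
Consider multilinear polynomials on $\{0,1\}^n$ of degree at most $2$ with no constant term. Suppose that those vanishing on the rows revealed so far form a space of dimension $j\ge1$. Let $Z$ be the event that one of them is non-zero at the next pattern $s(g)$. For a monomial order that refines the degree, the space has $j$ distinct leading monomials. Let $\mathcal E$ be the family of their supports. A polynomial with leading support $e$ stays non-zero when the variables outside $e$ are fixed, because none of its monomials strictly contains $e$.

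Put $\tau=\min\{1,1/(10n\mu)\}$ and $E_e=\{|\xi_i|\le\tau\text{ for all }i\in e\}$. For large $n$, any set of at most four of the $\xi_i$ has a covariance matrix with spectrum in $[1/2,3/2]$. Its joint density thus lies between two positive constants where all coordinates are in $[-1,1]$.

Fix $e\in\mathcal E$. For $l\notin e$, write $\xi_l$ as a linear function of $(\xi_i)_{i\in e}$ plus a residual $\zeta_l$. The linear part is at most $4\mu\tau$ in absolute value on $E_e$. The residuals are independent of $(\xi_i)_{i\in e}$ and have variance at least $1/2$. With probability at least $1-5n\mu\tau\ge1/2$, all $|\zeta_l|$ exceed $4\mu\tau$. Given such residuals, the bits outside $e$ are constant on $E_e$, and each value of the bits in $e$ occurs together with $E_e$ with probability at least $\tau^{|e|}/C$. Therefore $\P(Z\cap E_e)\ge\tau^{|e|}/C$.

For $\nu=\sum_{e\in\mathcal E}\tau^{-|e|}\one_{E_e}$, we obtain
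\[
\E[\nu\one_Z]\ge\frac jC,\qquad
\E\nu^2\le C\sum_{e,e'\in\mathcal E}\tau^{-|e\cap e'|}\le C\Big(j^2+\frac{2jn}\tau+\frac j{\tau^2}\Big).
\]
By Cauchy--Schwarz, $1/\P(Z)\le C(1+(n+n^2\mu)/j)$. These bounds sum to $O(n^2)$ over $j\le n^2$, and the largest of them is $o(n^2)$. Chebyshev's inequality concludes the proof as in Lemma \ref{lem:bases}.
\end{proof}

\paragraph{Proof of Theorem \ref{thm:real}.}
Since $\mu\to0$ and $n\to\infty$, we have $d\to\infty$. By Lemma \ref{lem:bases} with $\eps/2$, we may assume that $S$ has $d+1$ disjoint bases $B_0,\dots,B_d$. By Appendix \ref{app:law}, we may also assume that $V$ has the patterns $S$ and that $A$ has rank $dn$.

\emph{Finding $T$.} Regard $Az$ as a rational map of $\omega=(X,Y)$. No non-zero linear form in $z$ vanishes identically, because for each $X$ the vectors $\alpha=K(X)^{-1}Y$ span $\R^n$. Lemmas \ref{lem:lll} and \ref{lem:small}, with a union bound over $A$ as in Appendix \ref{app:split}, give $T$ and $|\alpha_i|\ge2^{-\poly(L)}$.

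\emph{Finding $\col S$.} Compute the space of $u\in\R^p$ such that $\col(\diag(u)V)\subseteq T$. A vector $u$ belongs to it exactly when there are matrices $Q_1,\dots,Q_n\in\R^{d\times d}$ with
\begin{equation}\label{eq:multiplier}
u_kv_k=\sum_{i=1}^nS_{ki}Q_iv_k,\qquad k\in[p].
\end{equation}
This linear system in $(u,Q_1,\dots,Q_n)$ always has the solutions $Q_i=c_iI$, $u=Sc$. Fix $S$, and consider the choice $v_k=e_j$ for $k\in B_j$, $j\ge1$, and $v_k=\one$ for all other $k$. The rows in $B_1,\dots,B_d$ force every $Q_i$ to be diagonal, and the rows in $B_0$ force it to be scalar. So there are no other solutions for this choice. Hence some minor of the system, of order $p+nd^2-n$, is a non-zero polynomial in $V$. By Lemma \ref{lem:round}, with probability $1-o(1)$ the system (\ref{eq:multiplier}) has no other solutions for the true $V$. The computed space is then $\col S$.

\emph{Finding $S$.} This step follows \cite{cg}. Take a rational basis matrix $\tilde S$ of $\col S$, so that $S=\tilde SM^\top$ for an unknown invertible $M$. Compute the symmetric matrices $Q$ such that the diagonal of $\tilde SQ\tilde S^\top$ lies in $\col S$. If $Q=M^\top Q'M$, this diagonal is $\sum_{i,l}Q'_{il}\,s_i\circ s_l$. Since $s_i\circ s_i=s_i$, Lemma \ref{lem:pairs} shows that it lies in $\col S$ exactly when $Q'$ is diagonal. Lemma \ref{lem:blocks} with $k=1$ gives the columns of $M^{-1}$ up to order and scale. Inverting, we obtain the columns of $S$ up to order and scale, and the scale is fixed because their entries are $0$ or $1$.

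We now know $J_i=\diag(s_i)V$ and $z=A^+\theta^*$. The samples and labels follow as in the proof of Corollary \ref{cor:fc}. \qed

\end{document}
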